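# Hardness and Approximation of Anonymized Tables with Pairwise Separated Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Permutation-based anonymization divides a table into groups and shuffles the sensitive values within each group. Narrow groups give narrow bounds on aggregate queries. Koudas, Srivastava, Yu and Zhang showed that, under $(k,e)$-anonymity, both the total and the largest group range can be minimized in polynomial time. They asked for optimal or approximation algorithms when *every two* values in a group must be far apart. We study this question for $n$ values and groups of at least $k$ values with pairwise differences at least $e$.

Our first contribution is a lower bound. Although the data are one-dimensional, both objectives are strongly NP-hard for every fixed $k\ge3$. Our second contribution is a $(1+\varepsilon)$-approximation for both objectives that meets the privacy requirement exactly and runs in time $n^{O(k^3/\varepsilon)}$. For the largest range and fixed $k\ge3$, an exponent linear in $1/\varepsilon$ is necessary under the Exponential Time Hypothesis. Both problems are polynomial for $k=2$, and the largest range has a polynomial-time 2-approximation when $k$ is part of the input.

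## 1. INTRODUCTION

A publisher of salaries or medical measurements has to hide individual values while keeping aggregates useful. Koudas, Srivastava, Yu and Zhang [13] do this by partitioning the records and permuting the sensitive attribute inside each group. Their privacy goal, $(k,e)$-anonymity, asks each group for at least $k$ distinct values and a range of at least $e$. They take the range of a group as its error, and give dynamic programs that minimize the sum of the errors in $O(n^2)$ time and the maximum error in $O(n^6)$ time.

A wide group can still have most of its values close together. The conclusion of [13] proposes a threshold on the difference between any two values of a group, and leaves its algorithmic treatment open. Li, Tao and Xiao [15] later characterized feasibility for a closely related requirement. To our knowledge, neither hardness nor an approximation guarantee was known for the two objectives of [13] under pairwise separation.

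We determine how far the tractability results of [13] extend to this goal.

- **Exact optimization.** For every fixed minimum group size $k\ge3$, both objectives are strongly NP-hard (Theorem 1). For $k=2$, both reduce to a known polynomial-time matching problem (Theorem 4).
- **A limit on approximation.** Under the Exponential Time Hypothesis (ETH), for fixed $k\ge3$ and small $\varepsilon$, approximating the maximum error within $1+\varepsilon$ takes time $n^{\Omega(1/(k\varepsilon))}$ (Theorem 2).
- **A matching scheme.** Both objectives can be approximated within $1+\varepsilon$ in time $n^{O(k^3/\varepsilon)}$, without relaxing $k$ or $e$ (Theorem 3). Under ETH, the best exponent for the maximum error is thus $\Theta(1/\varepsilon)$ for each fixed $k\ge3$.
- **Large groups.** When $k$ is part of the input, the maximum error can be approximated within 2 in polynomial time (Theorem 5).

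Section 2 gives examples and section 3 gives definitions. Section 4 proves the lower bounds, section 5 develops the scheme, and section 6 treats $k=2$ and unbounded $k$. Earlier work is discussed in section 7, and open questions in section 8.

## 2. EXAMPLES

Let $k=3$ and $e=10$, and consider the salaries, in thousands,

$$50,\ 51,\ 60,\ 61,\ 70,\ 71,\ 80,\ 81,\ 90,\ 91,\ 100,\ 101.$$

The group $\{50,51,60\}$ is $(3,10)$-anonymous, yet two of its three members earn between 50 and 51. Pairwise separation forbids this group.

Dealing the sorted values cyclically into four groups gives separated groups such as $\{50,70,90\}$, each of range 40. The optimum has ranges of 20:

$$\{50,60,70\},\quad\{51,61,71\},\quad\{80,90,100\},\quad\{81,91,101\}.$$

The groups of 50 and 51 overlap in every solution. Repeating each value forces arbitrarily many groups to overlap, whereas the algorithms of [13] rely on an optimum in which at most two do.

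Hardness comes from a hidden second dimension. Draw the value $10i+p$, for $0\le p\le8$, in layer $i$ and column $p$. A separated triple of range at most 21 occupies three consecutive layers and either stays in its column or steps once to the next column. Finding a partition into such triples is a tiling problem in the plane.

Approximation has its own difficulty, because rounding loses the information needed for privacy. Take the bins $\{51\}$, $\{60,61\}$ and $\{70\}$. The first two contain a separated pair, and so do the last two, but the three together contain no separated triple. Section 5 identifies the additional information that makes rounding safe.

## 3. BACKGROUND

The input is a multiset $X$ of $n$ integers, called *items*, and integers $k\ge2$ and $e\ge1$. Running times omit a fixed polynomial in the bit length of the numbers. Following [13], the error of a group $G$ is $E(G)=\max G-\min G$.

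**DEFINITION 3.1.** *A group is* $e$-separated *if every two of its items differ by at least $e$. A partition is* $(k,e)$-separated *if every group is $e$-separated and has at least $k$ items.*

**PROBLEM 3.1.** *Find a $(k,e)$-separated partition of $X$ that minimizes $\sum_G E(G)$ (the* separated sum-of-error problem*) or $\max_G E(G)$ (the* separated max-of-error problem*).*

Feasibility is decided by a known round-robin argument (compare [9, 15]). Call a multiset *$m$-thin* if no interval $[x,x+e)$ contains more than $m$ of its items.

**LEMMA 3.1.** *A multiset $Z$ has a $(k,e)$-separated partition if and only if it is $m$-thin for $m=\lfloor |Z|/k\rfloor$.*

PROOF. A partition has at most $m$ groups, and each has at most one item in $[x,x+e)$. Conversely, in an $m$-thin multiset, items $m$ places apart in sorted order differ by at least $e$. Deal them cyclically into $m$ groups. □

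Splitting off the $k$ smallest items of a group with at least $2k$ items increases neither objective. Hence some optimum has all group sizes between $k$ and $2k-1$.

We use ETH in the form given by the sparsification lemma [12]: for some $c>0$, 3-SAT with $m$ clauses has no $O(2^{cm})$-time algorithm.

## 4. LOWER BOUNDS FOR SEPARATED PARTITIONS

We start from the following problem.

**PROBLEM 4.1 (VECTOR SUBSET SUM).** *Given $a_1,\dots,a_N,b\in\{0,\dots,A\}^d$, where $A\ge1$, decide whether $\sum_s y_sa_s=b$ for some $y\in\{0,1\}^N$.*

We convert an instance into a circulation problem, then into a tiling problem, and finally into a multiset of numbers. The tiling has only $O(d)$ columns, which is what yields the bound on approximation.

### 4.1 Circulations in a Narrow Grid

Let $\Lambda=\{\xi\in\mathbb Z^3:\xi_0+\xi_1+\xi_2=0\}$. A *circulation* assigns an element of $\Lambda$ to every arc of a directed graph so that inflow equals outflow at each vertex.

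Take the grid with vertices $(c,r)$, where $0\le c\le2d$ and $0\le r\le2AN$. Direct its arcs rightward and upward. For $1\le j\le d$, *cut $j$* consists of the arcs from grid column $2j-1$ to grid column $2j$.

Divide the rows above row 0 into $N$ bands of $2A$ rows. In band $s$, draw a cycle $C_s$ as follows. Start at the bottom left corner and traverse the rows alternately rightward and leftward, moving up in columns $2d$ and 1. In the top row continue to column 0, and descend to the start. The cycle crosses every cut rightward $A$ times. *Mark* $a_{s,j}$ of these arcs in cut $j$.

Put $B=A+1$ and impose the following constraints.

1. On an arc that a cycle traverses forward, $0\le\xi_1\le1$. On one traversed backward, $-1\le\xi_1\le0$. On all other arcs, $\xi_1=0$.
2. On marked arcs, $\xi_2=0$. On the row-0 arc of cut $j$, $\xi_0=b_j$. On all remaining horizontal arcs, $\xi_0=0$.
3. Every coordinate lies in $[-B,B]$.

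The constraints on each arc form a box $\alpha\le\xi\le\alpha'$. Each box contains $0$ or $(b_j,0,-b_j)$, so it meets $\Lambda$.

**LEMMA 4.1.** *A circulation satisfying these constraints exists if and only if the instance of Problem 4.1 is solvable.*

PROOF. The cycles are vertex-disjoint, so $\xi_1$ sends a constant amount $y_s\in\{0,1\}$ around $C_s$. On the marked arcs of $C_s$ we then have $\xi_0=-y_s$. The total of $\xi_0$ across cut $j$ is zero, which gives $b_j=\sum_sy_sa_{s,j}$.

Conversely, given a solution $y$, define $\xi_1$ on all arcs and $\xi_0$ on horizontal arcs in this way. The net horizontal inflow of $\xi_0$ into each grid column is zero. Its partial sums therefore define a conserved $\xi_0$ on the vertical arcs, of absolute value at most $A$. Finally set $\xi_2=-\xi_0-\xi_1$. □

Next we replace the upper bounds by lower bounds. A *bar* is an interval of columns at an integer height. A *wire* runs upward in one column from one bar to another. Replace the parts of the grid as follows.

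| Grid object | Bars (height; columns) | Wires, in order (column; heights) |
|---|---|---|
| Vertex $(c,r)$ | $(3r;\ [10c,10c+8])$ | none |
| Arc from $(c,r)$ to $(c+1,r)$ | $(3r+1;\ [10c+8,10c+10])$ | $(10c+8;\ 3r\to3r+1)$, $(10c+10;\ 3r\to3r+1)$ |
| Arc from $(c,r)$ to $(c,r+1)$ | $(3r+2;\ [10c+2,10c+4])$, $(3r+1;\ [10c+4,10c+6])$ | $(10c+2;\ 3r\to3r+2)$, $(10c+4;\ 3r+1\to3r+2)$, $(10c+6;\ 3r+1\to3r+3)$ |

The layout uses columns $0,\dots,W$, where $W=20d+8$. A bar has at most nine columns and four incident wires. The table also gives the following *spacing property*:

- Wires lie in even columns and are pairwise disjoint.
- At each height, the bars at that height and the wires passing strictly through it are pairwise at column distance at least 2.

Regard bars as vertices and wires as upward arcs. Conservation at the auxiliary bars makes the wires of one grid arc carry $\xi,-\xi$ or $\xi,-\xi,\xi$. Give the second wire the lower bound $\lambda=-\alpha'$, and give the others $\lambda=\alpha$.

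Call a circulation of the layout *feasible* if each wire carries at least its lower bound in every coordinate. Feasible circulations correspond exactly to those of Lemma 4.1, so their coordinates lie in $[-B,B]$. Since every box meets $\Lambda$, each wire satisfies $\lambda_0+\lambda_1+\lambda_2\le0$.

### 4.2 From Circulations to Tilings

A *cell* $(i,p)$ has a layer $i\ge0$ and a column $p\in\{0,\dots,W\}$. Its *class* is $i\bmod3$.

**DEFINITION 4.1.** *A* $k$-path *consists of cells $(i,p_1),\dots,(i+k-1,p_k)$ with $p_1\le\dots\le p_k$. Its* shift *is $p_k-p_1$. A* tile *is a 3-path of shift at most 1, and its* type *is $i\bmod3$. A tile is* regular *if its shift is 0, or if it moves from column $p$ to $p+1$ and its type equals $p\bmod2$.*

Write $V(i,p)$ for the tile of shift 0 starting at $(i,p)$. We identify cells and tiles with their indicator functions.

A bar at height $h$ occupies layers $9h,\dots,9h+3$ of its columns. A wire from height $h$ to height $h'$ in column $p$ occupies layers $9h+4,\dots,9h'-1$ of that column. The cell $(9h+6,p)$ is its *gate*. With $M=1000B$, define

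$$\mu=M\sum_{\text{bars}}\ \sum_{\substack{T\text{ regular,}\\ \text{inside the bar}}}T\;-\;\sum_{\text{wires}}\ \sum_{i=9h+2}^{9h'-1}\lambda_{i\bmod3}\,V(i,p).\tag{1}$$

On a wire cell, $\mu=-(\lambda_0+\lambda_1+\lambda_2)\ge0$. On a bar cell, $\mu\ge M-2B>0$. Elsewhere $\mu=0$. Thus $\mu$ is a multiset of cells, and its total size is $O(dNA^2)$.

**LEMMA 4.2.** *If $\mu$ can be partitioned into tiles, then a feasible circulation exists.*

PROOF. The *territory* of a bar consists of its own cells, the cells below the gates of its outgoing wires, and the cells above the gates of its incoming wires. Consider any tile made of bar and wire cells.

Layers $9h+4,\dots,9h+8$ contain only wire cells, all in even columns. A step of the tile within these layers therefore stays in one wire. In particular, a tile through a gate has shift 0.

In layers $9h-2,\dots,9h+5$, every cell is of one of two kinds. It lies in the columns and the territory of a bar at height $h$, or it lies above the gate of a wire passing through height $h$. By the spacing property, a step within these layers stays in one territory. Hence every tile that avoids the gates lies in a single territory.

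For each wire, let $t_r$ be the number of tiles of type $r$ in the partition that contain its gate. Put $\xi_r=t_r+\lambda_r$. Then $\xi\ge\lambda$, and the multiplicity of the gate gives $\xi\in\Lambda$.

Subtract the right side of (1) from the sum of the tiles in the partition. The result is an integer combination of tiles that equals the zero function. In it, the three tiles through a gate have coefficients $\xi_0,\xi_1,\xi_2$. Fix a territory, and sum this function over its cells of classes 0, 1 and 2.

- The tiles avoiding gates contribute $(u,u,u)$ for some integer $u$.
- The gate tiles of an outgoing wire contribute $(0,\ \xi_1,\ \xi_1+\xi_2)$.
- The gate tiles of an incoming wire contribute $(0,\ \xi_2+\xi_0,\ \xi_0)=-(0,\ \xi_1,\ \xi_1+\xi_2)$.

The total is zero, so $u=0$, and both $\xi_1$ and $\xi_1+\xi_2$ are conserved at the bar. Since $\xi\in\Lambda$, all three coordinates are conserved. □

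**LEMMA 4.3.** *If a feasible circulation exists, then $\mu$ can be partitioned into regular tiles.*

PROOF. On each wire, use $\xi_{i\bmod3}-\lambda_{i\bmod3}\ge0$ copies of $V(i,p)$ for $9h+2\le i<9h'$. What remains to be covered is the first term of (1) minus

$$\delta=\sum_{\text{wires}}\sum_i\xi_{i\bmod3}V(i,p).$$

The function $\delta$ vanishes outside the bars. It suffices to express $\delta$ on each bar as an integer combination of the regular tiles inside that bar, with coefficients of absolute value at most $M$.

Fix a bar at height $h$. An outgoing wire contributes $(-\xi_1,0,\xi_2)$ to the three class sums of $\delta$ on the bar. An incoming wire contributes $(-\xi_0,\xi_2,0)$. If $\eta\in\Lambda$ is the common value of inflow and outflow, all three sums equal $\eta_2$.

Subtract $\eta_2V(9h,p)$ for one column $p$ of the bar. The resulting function $\delta'$ sums to zero on each class, and $\|\delta'\|_1\le8B+12B=20B$.

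Call two cells of the bar *linked* if their difference is a difference of two regular tiles inside the bar. There are two kinds of links.

- The difference $V(9h,p)-V(9h+1,p)$ links $(9h,p)$ to $(9h+3,p)$.
- For adjacent columns $p$ and $p+1$, let $\ell=9h+(p\bmod2)$. For $0\le j\le3$, let $T_j$ start in layer $\ell$, with its first $j$ cells in column $p$ and the rest in column $p+1$. These tiles are regular. For $j=0,1,2$, the difference $T_{j+1}-T_j$ links $(\ell+j,p)$ to $(\ell+j,p+1)$.

These links connect each class. Routing $\delta'$ along a spanning tree of each class expresses it through fewer than 36 links, with integer coefficients of absolute value at most $20B$. Every tile thus receives a coefficient of absolute value at most $36\cdot20B+4B<M$. □

Regular tiles let the same construction serve the sum objective.

**LEMMA 4.4.** *One can compute an integer $\Phi$, with $|\Phi|\le W|\mu|$, such that every partition of $\mu$ into 3-paths has total shift at least $\Phi$. Equality holds exactly when all its paths are regular tiles.*

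PROOF. Let $\sigma_p(i)$ be $-1$, $0$ or $1$ according as $i-(p\bmod2)$ is $0$, $1$ or $2$ modulo 3. Give cell $(i,p')$ the weight $\sum_{0\le p<p'}\sigma_p(i)$, and let $\Phi$ be the total weight of $\mu$.

A 3-path starting in layer $i$ with columns $p_1\le p_2\le p_3$ has weight

$$\sum_{p_1\le p<p_2}\bigl(-\sigma_p(i)\bigr)+\sum_{p_2\le p<p_3}\sigma_p(i+2)\ \le\ p_3-p_1.$$

Equality means that $i\bmod3=p\bmod2$ for every $p\in[p_1,p_3)$. This cannot hold for two consecutive values of $p$, so equality holds exactly for regular tiles. Sum over the partition. □

### 4.3 From Tilings to Sensitive Values

Fix $k\ge3$. Replace every layer divisible by 3 with $k-2$ identical consecutive copies, keep one copy of every other layer, and renumber. Call the result $\mu'$. Every 3-path stretches to a $k$-path with the same shift.

**LEMMA 4.5.** *Every partition of $\mu'$ into $k$-paths is obtained by stretching a partition of $\mu$ into 3-paths.*

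PROOF. Let $s_j$ paths start in layer $j$, with $s_j=0$ for $j<0$. The size of layer $j$ equals $s_{j-k+1}+\dots+s_j$. These equations determine all the $s_j$ recursively.

Stretching (1) gives an integer solution of the same equations, and that solution vanishes unless $j$ is the first copy of an old layer. So every path of the partition starts at a first copy and covers all copies of three old layers.

Two consecutive copies of an old layer are therefore covered by the same paths. Their column sums are equal and no path moves left, so no path moves between them. □

For $e>W$, let $X$ contain $\mu'(i,p)$ copies of the number $ie+p$. Then $n=O(kdNA^2)$, and (1) shows that $k$ divides $n$.

**LEMMA 4.6.** *The following are equivalent.*

1. *The instance of Problem 4.1 is solvable.*
2. *For $e=W+2$, some $(k,e)$-separated partition of $X$ has maximum error at most $(k-1)e+1$.*
3. *For $e=W+|\Phi|+1$, some $(k,e)$-separated partition of $X$ has total error at most $(n-n/k)e+\Phi$.*

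PROOF. A $k$-path is an $e$-separated group whose error is $(k-1)e$ plus its shift. So statement 1 implies the other two by Lemmas 4.1, 4.3 and 4.4.

For the converses, define the *slack* of two consecutive items in an $e$-separated group as their difference minus $e$. It is nonnegative. The two items lie in different layers, because $e>W$. If the layers are consecutive, the slack is the increase in column. Otherwise it is at least $e-W$. The error $E(G)$ equals $(|G|-1)e$ plus the slacks in $G$.

Under statement 2, every group must therefore be a $k$-path of shift at most 1.

Under statement 3, suppose there are $m\le n/k$ groups. The total error is $(n-m)e$ plus all the slacks. Since $e-W>|\Phi|$, we must have $m=n/k$, all groups must be $k$-paths, and their total shift is at most $\Phi$.

In both cases, Lemmas 4.5 and 4.4 give a partition of $\mu$ into tiles. Lemmas 4.2 and 4.1 then give statement 1. □

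It remains to choose $d$. The textbook reduction from 3-SAT to Subset Sum [6] maps a formula with $m$ clauses to $N=O(m)$ numbers and a target. Each has $L=O(m)$ decimal digits, and adding any of the $N$ numbers causes no carry. Cutting the digits into $d$ blocks gives an equivalent instance of Problem 4.1 with

$$A=10^{\lceil L/d\rceil}.\tag{2}$$

**THEOREM 1.** *For every fixed $k\ge3$, the separated sum-of-error and max-of-error problems are strongly NP-hard.*

PROOF. Take $d=L$ in (2), so that $A=10$. The instances of Lemma 4.6 are built in polynomial time, and all their numbers are polynomially bounded. □

Repeated values are not the cause of this hardness. Replace the $j$th smallest item $x_j$ by $n^2x_j+j$, and replace $e$ by $n^2e$. The items become distinct and the same partitions remain feasible. An objective value $v$ becomes a number in $[n^2v,\ n^2(v+1))$.

**THEOREM 2.** *Assume ETH. There is a constant $\gamma>0$ such that, for every fixed $k\ge3$ and every sufficiently small fixed $\varepsilon>0$, no $O(n^{\gamma/(k\varepsilon)})$-time algorithm approximates the separated max-of-error problem within $1+\varepsilon$.*

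PROOF. Take $d=\lfloor1/(40k\varepsilon)\rfloor\ge1$ in (2). The threshold in statement 2 of Lemma 4.6 is

$$\tau=(k-1)(20d+10)+1<40kd\le1/\varepsilon.$$

Hence $(1+\varepsilon)\tau<\tau+1$. Errors are integers, so the test of Lemma 3.1 followed by a $(1+\varepsilon)$-approximation decides the formula.

We have $n\le m^{O(1)}100^{L/d}$ and $1/(k\varepsilon)\le80d$. The approximation would thus take time $m^{O(1)}100^{80\gamma L}$. Building and testing the instance takes time $m^{O(1)}2^{O(m/d)}$. For a small absolute constant $\gamma$ and large enough $d$, both are $O(2^{cm})$, which contradicts ETH. □

In particular, under ETH there is no approximation scheme for this problem with running time $F(\varepsilon)\,n^{O(1)}$, for any function $F$.

## 5. AN APPROXIMATION SCHEME WITH EXACT PRIVACY

Let $0<\varepsilon\le1$ and $q=\lceil4/\varepsilon\rceil$. Put item $x$ in *bin* $\lfloor qx/e\rfloor$, and let $X_z$ be the items in bin $z$.

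Items whose bins differ by more than $q$ are separated, and items whose bins differ by less than $q$ are not. Only a difference of exactly $q$ leaves the matter undecided.

### 5.1 Undoing the Rounding

A *pattern* is an increasing sequence of $g$ bins, where $k\le g<2k$, with all steps at least $q$. A *plan* is a multiset of patterns in which each bin $z$ occurs $|X_z|$ times. A plan is *realizable* if the items of each bin can be assigned to its occurrences so that every pattern becomes an $e$-separated group.

Let $w(z,\ell)$ be the number of patterns containing all of $z-\ell q,\dots,z-q,z$. Let $f(z,\ell)$ be the largest number of disjoint $e$-separated groups that have one item in each of these bins. The number $f(z,\ell)$ depends only on the input, and one maximum flow computes it.

**LEMMA 5.1.** *A plan is realizable if and only if $w(z,\ell)\le f(z,\ell)$ for all $z$ and $1\le\ell\le2k-2$. A realization can then be found in polynomial time.*

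PROOF. Necessity is immediate. For sufficiency, cut the patterns into maximal *runs* whose steps equal $q$. Only steps inside runs need attention, so each residue $\rho$ modulo $q$ can be treated alone. Let $U_i$ be the multiset $\{x-ie:x\in X_{\rho+iq}\}$. A run is an interval of indices $i$, and it needs a nondecreasing choice of one value from each $U_i$.

Process the runs in nonincreasing order of their last index. A run takes the smallest unused value at its first index. At each later index it takes the smallest unused value that is at least its previous one.

Suppose a run $R$ gets stuck at index $j$, and consider that moment. Since $|U_j|$ runs contain $j$, some value of $U_j$ is unused. So $R$ holds a value in $U_{j-1}$ that exceeds every unused value of $U_j$.

Put $\theta_{j+1}=+\infty$. For $h=j,j-1,\dots$, let $\theta_h$ be the largest unused value of $U_h$ that is at most $\theta_{h+1}$. Stop at the first index $i$ with no such value, and put $\theta_i=-\infty$. Then $i<j$. For $i\le h\le j$, let $S_h$ be the items of $U_h$ with values in $(\theta_h,\theta_{h+1}]$, and let $S=\bigcup_hS_h$. All items of $S$ are used.

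Every nondecreasing sequence $v_i,\dots,v_j$ with $v_h\in U_h$ meets $S$, namely at the last $h$ with $v_h>\theta_h$. Therefore $f(\rho+jq,\ j-i)\le|S|$.

Now let $i<h\le j$. A run holding a value above $\theta_h$ in $U_h$ also holds a value above $\theta_h$ in $U_{h-1}$. Otherwise it would have taken $\theta_h$ or something smaller. Since $\theta_h\ge\theta_{h-1}$, this observation can be iterated down to index $i$.

It follows that a run holding an item of $S_h$ contains index $i$ and holds no item of any $S_{h'}$ with $h'<h$. Distinct items of $S$ are thus held by distinct runs. The run $R$ holds a value above $\theta_j$ in $U_{j-1}$, so it too contains $i$, and it holds no item of $S$.

These $|S|+1$ runs were all processed no later than $R$, so they all extend to index $j$. Hence $j-i\le2k-2$ and $w(\rho+jq,\ j-i)>|S|$, a contradiction. □

### 5.2 A Dynamic Program on Counts

The *counts* of a plan are the numbers $Y_{g,j}(z)$ of patterns of length $g$ whose $j$th bin is at most $z$. We consider integer functions with the following property.

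**(a)** Each $Y_{g,j}$ is nondecreasing and is zero before the first occupied bin. Its final value does not depend on $j$. For every $z$, $\sum_{g,j}\bigl(Y_{g,j}(z)-Y_{g,j}(z-1)\bigr)=|X_z|$.

At every occupied bin $z$ we require two more conditions.

**(b)** $Y_{g,j+1}(z)\le Y_{g,j}(z-q)$ for all $g$ and $j<g$.

**(c)** For $1\le\ell\le2k-2$,
$$\sum_g\sum_{j\le g-\ell}\max\bigl\{0,\ Y_{g,j+\ell}(z)-Y_{g,j}(z-\ell q-1)\bigr\}\le f(z,\ell).$$

For the maximum error, take a candidate value $D\ge e$. Put $\Delta=\lceil qD/e\rceil$ and $u=\lceil\Delta/q\rceil$. Let $\beta(z)$ be the largest multiple of $u$ that is less than $z-\Delta$. We add a last condition at occupied bins.

**(d)** $Y_{g,g}(z-1)\ge Y_{g,1}(\beta(z))$ for all $g$.

**LEMMA 5.2.** *The counts of a $(k,e)$-separated partition with group sizes below $2k$ satisfy (a)–(c). They satisfy (d) if its maximum error is at most $D$.*

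*Conversely, from any $Y$ satisfying (a)–(c), one can construct in polynomial time a $(k,e)$-separated partition with counts $Y$. If (d) also holds, its maximum error is at most $(1+4/q)D$.*

PROOF. Conditions (a) and (b) are clear for a partition. For (c), consider the patterns of length $g$ whose $(j+\ell)$th bin is at most $z$ and whose $j$th bin is at least $z-\ell q$. Their number is at least the $(g,j)$ term of (c). Each has exactly the bins $z-\ell q,\dots,z$ in positions $j,\dots,j+\ell$, so no pattern is counted twice. The left side of (c) is thus at most $w(z,\ell)\le f(z,\ell)$.

For (d), the first and last bins of a group of error at most $D$ differ by at most $\Delta$. A group that starts by bin $\beta(z)$ therefore ends by bin $z-1$.

Conversely, given $Y$, define the $j$th bin of the $s$th pattern of length $g$ as the least $z$ with $Y_{g,j}(z)\ge s$. By (a) and (b), this is a plan with counts $Y$. Its $s$th pattern of length $g$ has the bins $z-\ell q,\dots,z$ in positions $j,\dots,j+\ell$ exactly when

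$$Y_{g,j}(z-\ell q-1)<s\le Y_{g,j+\ell}(z).$$

So the left side of (c) equals $w(z,\ell)$. At an unoccupied bin, $w(z,\ell)=0$. Lemma 5.1 now realizes the plan.

If the $s$th pattern of length $g$ ends in bin $z$, then (d) gives $s>Y_{g,g}(z-1)\ge Y_{g,1}(\beta(z))$. The pattern starts after $\beta(z)\ge z-\Delta-u$, so its group has error less than $(\Delta+u)e/q$. Since $D\ge e$, we have $\Delta e/q\le(1+1/q)D$ and $ue/q\le3D/q$. □

**THEOREM 3.** *For $k\ge2$ and $0<\varepsilon\le1$, both problems have an $n^{O(k^3/\varepsilon)}$-time algorithm that, on every feasible input, returns a $(k,e)$-separated partition within a factor $1+\varepsilon$ of optimal.*

PROOF. For the maximum error, try every difference $D\ge e$ of two items and keep the best partition found. For each $D$, scan the occupied bins in increasing order. The state at bin $z$ records all the $Y_{g,j}$ on

$$I(z)=\{z-2kq,\dots,z\}\ \cup\ \{\text{multiples of }u\text{ in }[\beta(z),z]\}.$$

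This set contains every argument that the conditions at $z$ use.

Let $z'$ be the next occupied bin. Every element of $I(z')$ that is at most $z$ lies in $I(z)$, and $Y$ is constant on $[z,z')$. A transition therefore only chooses $Y(z')$ and checks the conditions at $z'$. Equality of the final values is checked at the last bin.

There are $O(k^2)$ functions with values in $\{0,\dots,n\}$, and $|I(z)|=O(kq)$. The scan thus takes time $n^{O(k^3q)}$. By Lemma 5.2, it succeeds when $D$ is the optimum and gives maximum error at most $(1+\varepsilon)D$.

For the sum, drop (d) and the multiples of $u$. Give a pattern $z_1,\dots,z_g$ the cost $(z_g-z_1)e/q$. The total cost is a linear function of the increments of the $Y_{g,1}$ and $Y_{g,g}$, so the same scan minimizes it. The cost of a group $G$ differs from $E(G)$ by at most $e/q\le E(G)/q$. The approximation ratio is therefore at most $(q+1)/(q-1)\le1+\varepsilon$. □

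## 6. SMALL AND LARGE GROUPS

### 6.1 The Case k = 2

Anshelevich and Karagiozova [2] find a minimum-cost perfect matching in polynomial time in any hypergraph with the following properties. Its edges have size 2 or 3 and nonnegative costs. The three pairs inside each 3-edge are also edges, and their total cost is at most twice the cost of the 3-edge.

**THEOREM 4.** *For $k=2$, both problems can be solved in polynomial time.*

PROOF. Take the $e$-separated pairs and triples as edges, with their errors as costs. For $x<y<z$, the three pairs cost exactly $2(z-x)$ in total, so the cited algorithm minimizes the sum. For the maximum, try each candidate $D$ and keep only the edges of error at most $D$. The required properties still hold. □

### 6.2 Unbounded k

**THEOREM 5.** *When $k$ is part of the input, the separated max-of-error problem has a polynomial-time 2-approximation.*

PROOF. Try every difference $D\ge e$ of two items. Let block $t$ consist of the items in $[tD,(t+1)D)$, in a fixed sorted order. We split each block into two parts $L_t$ and $R_t$, and put $Z_t=R_t\cup L_{t+1}$ and $m_t=\lfloor|Z_t|/k\rfloor$.

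Call the splits *good* if every $Z_t$ is $m_t$-thin. By Lemma 3.1, good splits give a partition of maximum error below $2D$. Good splits exist when $D$ is the optimum: let $R_t$ contain the items of block $t$ whose optimal group starts in block $t$.

Fix the sizes $s_t=|R_t|$, which determine all the $m_t$. Call a split of block $t$ *admissible* if $|R_t|=s_t$, the part $R_t$ is $m_t$-thin, and the part $L_t$ is $m_{t-1}$-thin.

Let $P(i)$ count the members of $R_t$ among the first $i$ items of the block. Admissibility says that $P$ starts at 0, ends at $s_t$, has increments between 0 and 1, and satisfies

$$j-i-m_{t-1}\le P(j)-P(i)\le m_t$$

whenever items $i+1,\dots,j$ have range below $e$. These are difference constraints with integer bounds. If they are solvable, a shortest-path computation finds their pointwise largest solution, which is integral.

Call the corresponding split *canonical*. Among admissible splits, it minimizes both the number of items of $R_t$ in every suffix and the number of items of $L_t$ in every prefix.

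An interval $[x,x+e)$ meets $Z_t$ either inside one block, or inside a suffix of block $t$ and a prefix of block $t+1$. Replacing good splits by the canonical splits of the same sizes therefore keeps them good.

For canonical splits, the condition on $Z_t$ depends only on $s_{t-1},s_t,s_{t+1},s_{t+2}$. A dynamic program over four consecutive sizes thus finds good splits whenever they exist. Empty blocks have $s_t=0$, so it need only visit the $O(n)$ indices within distance 2 of a nonempty block. □

## 7. RELATED WORK

The permutation framework, the two objectives and the question about pairwise separation are due to Koudas, Srivastava, Yu and Zhang [13]. The closest later work is the $(\varepsilon,m)$-anonymity of Li, Tao and Xiao [15], which limits the fraction of a group that may lie near any one of its values. They characterize the achievable parameters and give an algorithm for generalizing quasi-identifiers. They do not optimize the ranges of the sensitive values.

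Without separation, clustering on a line is often solved by groups of consecutive values, as in univariate microaggregation [10] and in minimizing the sum or maximum of ranges [11]. Li, Yi and Zhang [16] give a 2-approximation for the maximum radius of metric clusters that have a minimum size and distinct colors. Conflict is an equivalence relation in their problem, while closeness of numerical values is not transitive.

If item $x$ is read as a job occupying $[x,x+e)$, a separated group is the schedule of one worker. Fischetti, Martello and Toth [8] proved that minimizing the number of workers under a limit on their spread time is NP-hard when jobs may have different lengths. Partitioning into independent sets of bounded size is NP-hard on interval graphs [5], but polynomial on proper interval graphs [9]. Our instances have equal lengths and an easy feasibility test, so their hardness comes from the range objective.

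Several of our tools have precedents. Hardness of integral flow with few commodities goes back to Even, Itai and Shamir [7]. Hardness of tiling with a fixed set of small pieces appears in [3], and counting cells by residue class is a classical tiling argument. The greedy rule in Lemma 5.1 is the farthest-first rule for routing on a line [14]. The inequalities of that lemma have the form of the rank conditions of Abeasis and Del Fra [1]. Theorem 4 is a direct application of [2], which Blocki and Williams [4] used earlier for 2-anonymity.

## 8. CONCLUSION

Under pairwise separation, the polynomial-time results of [13] extend to $k=2$ and, unless P = NP, to no larger $k$. For fixed $k$, both errors can still be approximated arbitrarily well with no loss of privacy. For the maximum error and fixed $k\ge3$, this takes time $n^{\Theta(1/\varepsilon)}$ under ETH.

Three questions remain open. Theorem 2 does not cover the sum objective, which may admit a faster scheme. The upper and lower bounds on the exponent do not match in their dependence on $k$. Finally, when $k$ is part of the input, we do not know whether the factor 2 can be improved.

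## 9. REFERENCES

[1] S. Abeasis and A. Del Fra. Degenerations for the Representations of an Equioriented Quiver of Type $A_m$. *Bollettino dell'Unione Matematica Italiana*, Supplement 2, 1980.

[2] E. Anshelevich and A. Karagiozova. Terminal Backup, 3D Matching, and Covering Cubic Graphs. *SIAM Journal on Computing*, 40(3), 2011.

[3] D. Beauquier, M. Nivat, E. Rémila, and M. Robson. Tiling Figures of the Plane with Two Bars. *Computational Geometry*, 5(1), 1995.

[4] J. Blocki and R. Williams. Resolving the Complexity of Some Data Privacy Problems. In *ICALP*, 2010.

[5] H. L. Bodlaender and K. Jansen. Restrictions of Graph Partition Problems, Part I. *Theoretical Computer Science*, 148(1), 1995.

[6] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, third edition, section 34.5.5. MIT Press, 2009.

[7] S. Even, A. Itai, and A. Shamir. On the Complexity of Timetable and Multicommodity Flow Problems. *SIAM Journal on Computing*, 5(4), 1976.

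[8] M. Fischetti, S. Martello, and P. Toth. The Fixed Job Schedule Problem with Spread-Time Constraints. *Operations Research*, 35(6), 1987.

[9] F. Gardi. Mutual Exclusion Scheduling with Interval Graphs or Related Classes, Part I. *Discrete Applied Mathematics*, 157(1), 2009.

[10] S. L. Hansen and S. Mukherjee. A Polynomial Algorithm for Optimal Univariate Microaggregation. *IEEE Transactions on Knowledge and Data Engineering*, 15(4), 2003.

[11] D. S. Hochbaum. Algorithms and Complexity of Range Clustering. arXiv:1805.04984, 2018.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] N. Koudas, D. Srivastava, T. Yu, and Q. Zhang. Aggregate Query Answering on Anonymized Tables. Conference version in *ICDE*, 2007.

[14] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

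[15] J. Li, Y. Tao, and X. Xiao. Preservation of Proximity Privacy in Publishing Numerical Sensitive Data. In *SIGMOD*, 2008.

[16] J. Li, K. Yi, and Q. Zhang. Clustering with Diversity. In *ICALP*, 2010.
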